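\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, mathtools, bm}
\usepackage[round]{natbib}
\usepackage[margin=2.3cm]{geometry}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sumi}{\sum_{i \in \mathcal{I}}}
\newcommand{\bA}{\bm{A}_{\mathcal{P}_i}}
\newcommand{\bD}{\bm{D}_{\mathcal{P}_i}}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of the LATE Interpretation of Spillover Regressions\\ with Endogenous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note revisits the main result of \citet{hoshino2023} on experiments in which treatments are randomized but network links are not.
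When one potential peer's treatment is the instrument, the two-stage least squares estimand of the spillover effect and its complier-weighted version equal the same weighted sum of local average treatment effects.
We derive both formulas in a single short argument from two facts: switching a randomized regressor does not change the average least squares residual, and switching one peer's treatment changes the number of treated friends by at most one.
The argument needs no partialling-out formula, covariance calculation, or summation by parts, and it quotes no identification theorem.
It also gives the direct-effect formulas and requires no additional assumptions.
\end{abstract}

\section{Introduction}

Field experiments on social networks commonly measure spillovers by regressing an outcome on the number or share of treated friends (e.g., \citealp{cai2015}).
The experimenter chooses the treatments, but the subjects choose their friends, so this regressor is only partly random.
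For example, in a school experiment such as that of \citet{paluck2016}, a sociable student tends to have many treated friends and may also behave differently for unrelated reasons.
\citet{borusyak2023} give a general account of this kind of confounding.

\citet{hoshino2023} addresses the problem by using the treatment of a single potential peer as an instrumental variable (IV).
The main result of that paper, its Theorems 3.2 and 3.3, concerns the resulting two-stage least squares (2SLS) estimand and a weighted least squares (WLS) version that keeps only the units linked to that peer.
The two spillover coefficients are equal, and their common value is an explicit weighted sum of local average treatment effects (LATEs).

The original proof follows the route of \citet{angrist1995}, who extended the LATE theorem of \citet{imbens1994} to ordered treatments.
The estimand is turned into a ratio of covariances, the outcome is expanded in threshold indicators, and the expansion is summed by parts.
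For WLS, the calculation is then repeated conditionally on the link.
Related representations appear in \citet{borusyak2024} for general design-based specifications, in \citet{coussens2021} for compliance-weighted IV, and in \citet{kuriksha2026} for experiments on the edges of a network.
We know of no later proof of Hoshino's theorems themselves.
Our aim is to show that most of the usual calculation can be dropped.

The ingredients of our proof are not new.
Reading a just-identified 2SLS coefficient off the first stage and the reduced form is classical indirect least squares (see \citealp[Chapter 4]{angrist2009}).
The link between comparing the two arms of a Bernoulli treatment and switching that treatment is used by \citet{savje2021} and \citet{hu2022}; \citet{owusu2026} study what happens without independence.
Taking differences unit by unit before averaging is how \citet{angrist1996} handle a binary treatment.
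Finally, \citet[Remark 3.1]{hoshino2023} notes that the instrument moves a complier's exposure by exactly one step, but uses this only to interpret the theorem.
Our contribution is to build the proof on that observation and to apply the switching argument directly to the normal equations.

Section \ref{sec:pair} shows the mechanism when each unit has one potential partner.
Section \ref{sec:gen} states the general results, with the same theorem numbers as in \citet{hoshino2023}, and compares the proofs.
We include the companion theorem on ordinary least squares (OLS) for completeness, but do not revisit that paper's inference procedures or application.
The proofs are in Appendix \ref{app:proof}.

\section{A model with one potential partner}\label{sec:pair}

Consider a unit $i$ and a potential partner $j(i)$, with binary treatments $D_i$ and $D_{j(i)}$ and a link indicator $A_{j(i)}$.
The exposure is $S_i \coloneqq A_{j(i)} D_{j(i)}$, and the observed outcome is $Y_i = Y_i(D_i, S_i)$.
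The link may depend on the potential outcomes $Y_i(d,s)$ in any way.

Three conventions, all implicit in \citet{hoshino2023}, apply throughout the note.
Potential outcomes have finite second moments.
An estimand is \emph{determined} by least squares problems when each of them has a unique minimizer.
A conditional expectation multiplied by a zero probability is read as zero.

\begin{assumption}\label{as:pair}
For each $(d,s) \in \{0,1\}^2$, the treatments $D_i$, $D_{j(i)}$ and the pair $(Y_i(d,s), A_{j(i)})$ are mutually independent.
\end{assumption}

Set $W_i = 1$ for 2SLS and $W_i = A_{j(i)}$ for WLS.
The first stage regresses $S_i$ on $(1, D_i, D_{j(i)})$ with weight $W_i$, giving the fitted value $L_i = \gamma_0 + \gamma_d D_i + \gamma_s D_{j(i)}$.
The second stage regresses $Y_i$ on $(1, D_i, L_i)$ with the same weight, giving $(\beta_0, \beta_d, \beta_s)$.
(For WLS the first stage fits exactly, with $L_i = D_{j(i)}$.)
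Let $\tau_i(d) \coloneqq Y_i(d,1) - Y_i(d,0)$ and $\bar\tau_i \coloneqq \sum_d \Pr(D_i = d)\, \tau_i(d)$.

\begin{proposition}[\citealp{hoshino2023}]\label{prop:pair}
Let Assumption \ref{as:pair} hold, and let the estimands be determined by these regressions.
Then $\beta_s^{2sls} = \beta_s^{wls} = \E[\bar\tau_i \mid A_{j(i)} = 1]$.
\end{proposition}

\begin{remark}[Switching the partner]
Switching $D_{j(i)}$ from $0$ to $1$ changes the first-stage residual by $A_{j(i)} - \gamma_s$ and the second-stage residual by $A_{j(i)} \tau_i(D_i) - \beta_s \gamma_s$.
Each residual has weighted mean zero in both arms of $D_{j(i)}$, and the arms are randomized, so each change has weighted mean zero.
Since $W_i A_{j(i)} = A_{j(i)}$ for either weight, this says that
\[
    \gamma_s \E[W_i] = \E[A_{j(i)}], \qquad \beta_s \gamma_s \E[W_i] = \E[A_{j(i)} \tau_i(D_i)].
\]
The weight cancels on dividing.
The general case is no harder, because a unit with many peers is in the same position once the other peers' treatments are held fixed.
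\end{remark}

\section{A model with a general network}\label{sec:gen}

Let $\mathcal{I}$ be a set of $n$ focal units.
Unit $i$ has a fixed set of potential peers $\mathcal{P}_i = \{1(i), \ldots, n_i(i)\}$, with $n_i \ge 1$, contained in a set $\mathcal{J}$ disjoint from $\mathcal{I}$.
Its links form the vector $\bA = (A_{1(i)}, \ldots, A_{n_i(i)})^\top \in \mathcal{A}_i \coloneqq \{0,1\}^{n_i}$, and its peers' binary treatments form $\bD = (D_{1(i)}, \ldots, D_{n_i(i)})^\top$.
The number of treated friends and the observed outcome are
\[
    R_i \coloneqq \bA^\top \bD \in \mathcal{R}_i \coloneqq \{0, \ldots, n_i\}, \qquad Y_i = Y_i(D_i, R_i).
\]
The spillover regressor is $M_i = M_i(R_i)$ for a known real function $M_i(\cdot)$.
This function may depend on $\bA$, which covers the share of treated friends under any convention for isolated units.
The units need not be identically distributed.

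\begin{assumption}\label{as:net}
For each $i \in \mathcal{I}$ and each $(d,r) \in \{0,1\} \times \mathcal{R}_i$, the treatments $D_i, D_{1(i)}, \ldots, D_{n_i(i)}$ and the pair $(Y_i(d,r), \bA)$ are mutually independent.
The probabilities $p_d^{\mathcal{I}} \coloneqq \Pr(D_i = d)$ and $p_d^{\mathcal{J}} \coloneqq \Pr(D_{j(i)} = d)$ do not depend on $i$ or $j$.
\end{assumption}

This is the part of Assumption 3.1 of \citet{hoshino2023} that concerns one focal unit at a time.
That paper also assumes independence across units, disjoint peer sets, and non-decreasing $M_i(\cdot)$.
The formulas below hold without these conditions.

Our only tool is the following lemma.
Fix a treatment to be switched: either $T_i = D_i$ for all $i$, or $T_i = D_{1(i)}$ for all $i$.
For a variable $e_i$, let $e_i^t$ be its value when $T_i$ is set to $t$ and $R_i$, $M_i$, and $Y_i$ are recomputed.
The other treatments, the links, and the potential outcomes are left as they are.

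\begin{lemma}\label{lem:switch}
Let Assumption \ref{as:net} hold with $0 < \Pr(T_i = 1) < 1$.
Let $e_i = u_i Y_i + v_i$, where $u_i$ and $v_i$ are functions of $(D_i, \bD, \bA)$.
If $\sumi \E[e_i] = \sumi \E[T_i e_i] = 0$, then $\sumi \E[e_i^1 - e_i^0] = 0$.
\end{lemma}

\subsection{Interpretation of the OLS estimand}

The OLS estimand is
\begin{equation}\label{eq:ols}
    (\beta_0^{ols}, \beta_d^{ols}, \beta_s^{ols}) = \argmin_{b_0, b_d, b_s} \sumi \E[(Y_i - b_0 - b_d D_i - b_s M_i)^2].
\end{equation}
Write $\mu \coloneqq n^{-1} \sumi \E[M_i]$ and
\[
    \delta_i(r) \coloneqq Y_i(1,r) - Y_i(0,r), \quad
    \bar Y_i(r) \coloneqq \sum_{d \in \{0,1\}} p_d^{\mathcal{I}} Y_i(d,r), \quad
    \bar\tau_i^0(r) \coloneqq \bar Y_i(r) - \bar Y_i(0).
\]
Sums over $(r, \vec a)$ run over $\mathcal{R}_i \times \mathcal{A}_i$, and in them $M_i(r)$ is evaluated at $\bA = \vec a$.

\begin{theorem}[\citealp{hoshino2023}]\label{thm:ols}
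Let Assumption \ref{as:net} hold, and let the OLS estimand be determined by \eqref{eq:ols}. Then
\begin{align*}
    \text{(i)} \;\; & \beta_d^{ols} = \frac{1}{n} \sumi \sum_{(r, \vec a)} \E[\delta_i(r) \mid \bA = \vec a] \Pr(R_i = r, \bA = \vec a), \\
    \text{(ii)} \;\; & \beta_s^{ols} = \frac{1}{n} \sumi \sum_{(r, \vec a)} \pi_i(r, \vec a)\, \E[\bar\tau_i^0(r) + \bar Y_i(0) \mid \bA = \vec a],
\end{align*}
where $\pi_i(r, \vec a) \coloneqq (M_i(r) - \mu) \Pr(R_i = r, \bA = \vec a) \big/ \bigl( n^{-1} \sum_{k \in \mathcal{I}} \E[(M_k - \mu)^2] \bigr)$.
\end{theorem}

The baseline outcome $\bar Y_i(0)$ appears in (ii), and the weights $\pi_i(r, \vec a)$ take both signs.
These two defects motivate the use of an instrument.

\subsection{Interpretation of the 2SLS and WLS estimands}

The instrument is $D_{1(i)}$.
Set $W_i = 1$ for 2SLS and $W_i = A_{1(i)}$ for WLS.
Both estimands are defined by
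\begin{equation}\label{eq:iv}
\begin{aligned}
    (\gamma_0, \gamma_d, \gamma_s) & = \argmin_{c_0, c_d, c_s} \sumi \E[W_i (M_i - c_0 - c_d D_i - c_s D_{1(i)})^2], \\
    (\beta_0, \beta_d, \beta_s) & = \argmin_{b_0, b_d, b_s} \sumi \E[W_i (Y_i - b_0 - b_d D_i - b_s L_i)^2],
\end{aligned}
\end{equation}
where $L_i \coloneqq \gamma_0 + \gamma_d D_i + \gamma_s D_{1(i)}$.
Unique minimizers rule out collinear regressors.
Hence, when the estimand is determined, $p_1^{\mathcal{I}}$ and $p_1^{\mathcal{J}}$ lie in $(0,1)$, $\sumi \E[W_i] > 0$, and $\gamma_s \ne 0$.

For $t \in \{0,1\}$, let
\[
    R_i(t) \coloneqq A_{1(i)} t + \sum_{j=2}^{n_i} A_{j(i)} D_{j(i)}, \qquad M_i^t \coloneqq M_i(R_i(t)).
\]
For $1 \le r \le n_i$, define the one-step effects, the complier events, and the weights by
\begin{align*}
    \tau_i^1(d,r) & \coloneqq Y_i(d,r) - Y_i(d,r-1), &
    \bar\tau_i^1(r) & \coloneqq \sum_{d \in \{0,1\}} p_d^{\mathcal{I}} \tau_i^1(d,r), \\
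    C_i(r) & \coloneqq \{R_i(1) \ge r > R_i(0)\}, &
    \omega_i(r) & \coloneqq \frac{\Pr(C_i(r))}{n^{-1} \sum_{k \in \mathcal{I}} \E[M_k^1 - M_k^0]}.
\end{align*}
The next two theorems are the main result.
Their proof also shows that the denominator of $\omega_i(r)$ is nonzero.

\begin{theorem}[\citealp{hoshino2023}]\label{thm:2sls}
Let Assumption \ref{as:net} hold, and let the 2SLS estimand be determined by \eqref{eq:iv} with $W_i = 1$. Then
\[
    \beta_s^{2sls} = \frac{1}{n} \sumi \sum_{r=1}^{n_i} \omega_i(r)\, \E[\bar\tau_i^1(r) \mid C_i(r)],
\]
and $\beta_d^{2sls}$ equals the right-hand side of Theorem \ref{thm:ols}(i).
\end{theorem}

\begin{theorem}[\citealp{hoshino2023}]\label{thm:wls}
Let Assumption \ref{as:net} hold, and let the WLS estimand be determined by \eqref{eq:iv} with $W_i = A_{1(i)}$. Then
\begin{align*}
    \text{(i)} \;\; & \beta_d^{wls} = \frac{\sumi \sum_{(r, \vec a):\, a_1 = 1} \E[\delta_i(r) \mid \bA = \vec a] \Pr(R_i = r, \bA = \vec a)}{\sumi \Pr(A_{1(i)} = 1)}, \\
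    \text{(ii)} \;\; & \beta_s^{wls} = \frac{1}{n} \sumi \sum_{r=1}^{n_i} \omega_i(r)\, \E[\bar\tau_i^1(r) \mid C_i(r)].
\end{align*}
\end{theorem}

\begin{remark}[LATE interpretation]
If every $M_i(\cdot)$ is non-decreasing, the denominator of $\omega_i(r)$ is positive, so all the weights are nonnegative.
The proof also shows why the two spillover coefficients agree: WLS discards only units whose outcome and exposure the instrument cannot change.
\end{remark}

\begin{remark}[Strength of the assumption]\label{rem:marginal}
Assumption \ref{as:net}, like the original, concerns one potential outcome at a time.
This is weaker than the joint independence assumed by \citet{angrist1995}.
For instance, let $U$ be a fair coin independent of the treatments and links, and take $Y_i(d,0) = U$ and $Y_i(d,1) = |U - D_{1(i)}|$.
Each is independent of the treatments and links, yet together they reveal $D_{1(i)}$.
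Conditioning on all potential outcomes and then treating the assignment as random would therefore prove a weaker theorem.
Our proof does not do this.
\end{remark}

\subsection{Comparison of the proofs}

Table \ref{table:compare} lists the steps of the original proof of Theorems \ref{thm:2sls} and \ref{thm:wls} and what replaces them.

\begin{table}[ht]
\caption{Steps in the two proofs}\label{table:compare}
\centering\small
\begin{tabular}{p{3.2cm}|p{6.8cm}|p{4.8cm}}
\hline\hline
Task & \citet{hoshino2023} & This note \\
\hline
Isolate $\beta_s$ & Partial out $D_i$, split the covariance by $D_i$, convert to differences of means & Lemma \ref{lem:switch} for the second stage \\
Obtain the LATEs & Expand $Y_i$ in threshold indicators, sum by parts & At most one event $C_i(r)$ occurs \\
Find the denominator & Separate moment calculation & Lemma \ref{lem:switch} for the first stage \\
Handle $\beta_s^{wls}$ & Repeat these steps given $A_{1(i)} = 1$, then remove the conditioning & No further step \\
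Handle $\beta_d^{wls}$ & Solve the weighted first stage, then solve for two intercepts & Lemma \ref{lem:switch} with $T_i = D_i$ \\
\hline
\end{tabular}
\end{table}

The shortest alternative we can assemble from the literature is to pool the units, reduce $\beta_s$ to a Wald ratio, and quote Theorem 1 of \citet{angrist1995}.
That leaves the threshold expansion inside the quoted theorem.
One must still rescale from $R_i$ to $M_i$, undo the pooling, treat WLS and the direct effects, and check that the quoted proof survives the weaker assumption of Remark \ref{rem:marginal}.
The proof below uses only the normal equations and the product rule for independent variables.

\appendix

\section{Proofs}\label{app:proof}

We omit the superscripts \textit{ols}, \textit{2sls}, and \textit{wls}.

\subsection{Proof for Section \ref{sec:pair}}

\noindent\textbf{Proof of Proposition \ref{prop:pair}}

\medskip\noindent
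This is the case $n = n_i = 1$, $M_i(r) = r$ of Theorems \ref{thm:2sls} and \ref{thm:wls}, whose proof below does not use the proposition.
Here $R_i(0) = 0$ and $R_i(1) = A_{j(i)}$, so $C_i(1) = \{A_{j(i)} = 1\}$ and $\omega_i(1) = 1$.
\qed

\subsection{Proofs for Section \ref{sec:gen}}

On the event $\{\bA = \vec a\}$ we have $R_i = \vec a^\top \bD$, and $\vec a^\top \bD$ is independent of $(Y_i(d,r), \bA)$.
Hence
\begin{equation}\label{eq:cell}
    \E[Y_i(d,r) \bm{1}\{R_i = r, \bA = \vec a\}] = \E[Y_i(d,r) \mid \bA = \vec a] \Pr(R_i = r, \bA = \vec a).
\end{equation}
This identity serves only to put the direct effects and $\beta_s^{ols}$ in their stated form.

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:switch}}

\medskip\noindent
Let $p_t \coloneqq \Pr(T_i = t)$, which is positive and the same for all $i$.
The indicator $\bm{1}\{T_i = t\}$ is $T_i$ or $1 - T_i$, and $e_i = e_i^t$ when $T_i = t$.
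Thus, for $t \in \{0,1\}$,
\[
    0 = \sumi \E[\bm{1}\{T_i = t\}\, e_i] = \sumi \E[\bm{1}\{T_i = t\}\, e_i^t] = p_t \sumi \E[e_i^t].
\]
For the last equality, split the expectation over the finitely many values of $i$'s links and of its own and peer treatments other than $T_i$.
On each such cell, $e_i^t$ is a function of a single $Y_i(d,r)$, so its product with the indicator of the cell is independent of $T_i$ by Assumption \ref{as:net}.
Now divide by $p_t$ and subtract the two equations.
\qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:ols}}

\medskip\noindent
(i) Uniqueness in \eqref{eq:ols} gives $0 < p_1^{\mathcal{I}} < 1$, so by the normal equations Lemma \ref{lem:switch} applies to the OLS residual with $T_i = D_i$.
Switching $D_i$ changes this residual by $\delta_i(R_i) - \beta_d$.
Hence $n \beta_d = \sumi \E[\delta_i(R_i)]$.
Split over the values of $(R_i, \bA)$ and use \eqref{eq:cell}.

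\medskip\noindent
(ii) This part condenses the original argument.
The normal equations give
\[
    \sumi \E[(M_i - \mu)(Y_i - \beta_0 - \beta_d D_i - \beta_s M_i)] = 0.
\]
We have $\sumi \E[M_i - \mu] = 0$, and $D_i$ is independent of $M_i$ with mean $p_1^{\mathcal{I}}$, so the terms in $\beta_0$ and $\beta_d$ vanish.
Averaging over $D_i$ in what remains,
\[
    \beta_s \sumi \E[(M_i - \mu)^2] = \sumi \E[(M_i - \mu) Y_i] = \sumi \sum_{(r, \vec a)} (M_i(r) - \mu)\, \E[\bar Y_i(r) \bm{1}\{R_i = r, \bA = \vec a\}].
\]
The coefficient of $\beta_s$ is positive by uniqueness.
Apply \eqref{eq:cell} and $\bar Y_i(r) = \bar\tau_i^0(r) + \bar Y_i(0)$.
\qed

\bigskip
\noindent\textbf{Proof of Theorems \ref{thm:2sls} and \ref{thm:wls}}

\medskip\noindent
Let $W_i$ be either weight, and put $w \coloneqq \sumi \E[W_i] > 0$.
Since $\gamma_s \ne 0$, the instrument $D_{1(i)} = (L_i - \gamma_0 - \gamma_d D_i)/\gamma_s$ is a linear combination of the second-stage regressors.
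By the normal equations of \eqref{eq:iv}, Lemma \ref{lem:switch} therefore applies, for either choice of $T_i$, to both weighted residuals
\[
    W_i (M_i - L_i) \qquad \text{and} \qquad W_i (Y_i - \beta_0 - \beta_d D_i - \beta_s L_i).
\]

\noindent\emph{Spillover effect.}
Switching $D_{1(i)}$ changes $L_i$ by $\gamma_s$, so the lemma gives
\[
    \gamma_s w = \sumi \E[W_i (M_i^1 - M_i^0)], \qquad
    \beta_s \gamma_s w = \sumi \E\bigl[W_i \{Y_i(D_i, R_i(1)) - Y_i(D_i, R_i(0))\}\bigr].
\]
If $A_{1(i)} = 0$, then $R_i(1) = R_i(0)$, so both differences vanish and no $C_i(r)$ occurs.
If $A_{1(i)} = 1$, then $W_i = 1$ and $R_i(1) = R_i(0) + 1$, so $C_i(r)$ occurs for $r = R_i(1)$ alone, and the outcome difference is $\tau_i^1(D_i, r)$ for that $r$.
For either weight, then,
\begin{equation}\label{eq:two}
    \gamma_s w = \sumi \E[M_i^1 - M_i^0], \qquad
    \beta_s \gamma_s w = \sumi \sum_{r=1}^{n_i} \E[\tau_i^1(D_i, r) \bm{1}\{C_i(r)\}].
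\end{equation}
The event $C_i(r)$ does not involve $D_i$.
Assumption \ref{as:net}, applied to $Y_i(d,r)$ and $Y_i(d,r-1)$ separately, thus lets us replace $\tau_i^1(D_i, r)$ by $\bar\tau_i^1(r)$ in \eqref{eq:two}.
Dividing the second equation by the first, whose left-hand side is nonzero, gives the formula for $\beta_s$ in both theorems.

\medskip
\noindent\emph{Direct effect.}
Switching $D_i$ leaves $M_i$ fixed, changes $L_i$ by $\gamma_d$, and changes $Y_i$ by $\delta_i(R_i)$.
The lemma gives $\gamma_d w = 0$ for the first residual, and hence
\[
    \beta_d w = \sumi \E[W_i \delta_i(R_i)]
\]
for the second.
Splitting over the values of $(R_i, \bA)$ and using \eqref{eq:cell} gives the formula for $\beta_d$ in both theorems.
\qed

\end{document}
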